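# The Fate of Genetic Diversity on Log-Normal Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehta, Panageas, Piliouras and Yazdanbod proved that it is NP-hard to decide whether selection at a single diploid locus can preserve genetic diversity. They also proved that under i.i.d. continuous fitnesses diversity survives with probability at least $1/3-o(1)$. We determine the outcome of selection when the fitnesses are i.i.d. log-normal, or of a more general log-normal type, and the initial frequencies of the $n$ alleles are uniform on the simplex. With probability $1-o(1)$ diversity survives, exactly two alleles remain, and each has frequency $1/2+o(1)$. We also identify the two survivors.

The main step holds for every continuous fitness law with finite moments of all orders. With probability $1-o(1)$ a single allele breaks away from the rest after $\Theta(\sqrt{n/\log n})$ generations, and its own homozygote fitness plays asymptotically no part in its being chosen. For bounded laws, such as the uniform one, the final outcome remains open.

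## 1 Introduction

Selection works by discarding variation, yet natural populations are full of it. The oldest explanation within the theory of selection is heterozygote advantage. If two alleles do better together than either does alone, neither can be lost [7]. With many alleles no such simple rule is known. The mean fitness still increases and the allele frequencies still converge [8, 12], but there can be many stable equilibria, some polymorphic and some not.

Mehta, Panageas, Piliouras and Yazdanbod [13] showed that in the worst case it is NP-hard to tell whether diversity can survive. To account for the diversity that we observe, they turned to random landscapes. With probability at least $1/3-o(1)$, every homozygote is beaten by a heterozygote that shares its allele. No monomorphic state is then stable, and diversity survives from almost every starting point.

An argument of this kind cannot settle the typical case, because with probability at least $1/2-o(1)$ a stable monomorphic state does exist. On a log-normal landscape such a state is about twice as fit as the one the population will reach, so the growth of mean fitness does not exclude it either (Remark 6.7). One has to follow a nonlinear system in $n$ dimensions from a random start for an infinite time.

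We do this for log-normal fitnesses of any fixed variance, and for a class of laws with similar tails. With high probability the population ends in the textbook situation of two alleles held in balance by their heterozygote. Moreover, the pair can be named after a short simulation. On these landscapes, therefore, the $1/3$ of [13] becomes $1-o(1)$, and the outcome of evolution is easy to predict.

The restriction on the law matters. The bound of [13] holds for all continuous laws. Our description of the first phase of evolution holds whenever all moments are finite. Our description of the limit uses the heavy upper tail, and does not cover uniform, exponential or power-law fitnesses.

## 2 Technical Overview

Let $A_{ij}$ be the fitness of the genotype $ij$. The *leader* is the first allele whose frequency reaches $n^{-1/2}$. The *best partner* of $i$ is the allele $j\ne i$ that maximizes $A_{ij}$. Start at an allele $\ell_0$ and let $\ell_{k+1}$ be the best partner of $\ell_k$. The fitnesses met along the way increase until we find two alleles $\ell_{m-1},\ell_m$ that are each other's best partners. We call $\ell_0,\dots,\ell_m$ the *chain* of $\ell_0$.

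**Theorem 2.1 (Informal).** *For i.i.d. fitnesses of log-normal type and a uniformly random start, with high probability the surviving alleles are exactly the last two in the chain of the leader.*

Most of the work goes into showing that there is one clear leader and that it is an ordinary allele.

**Theorem 2.2 (Informal).** *Take i.i.d. positive continuous fitnesses with all moments finite, a uniformly random start, and any fixed $\epsilon>0$. With high probability the leader reaches frequency $n^{-\epsilon}$ within $O(\sqrt{n/\log n})$ generations, while all other frequencies are still at most $\mathrm{polylog}(n)/n$. Its homozygote fitness is asymptotically distributed like any other entry of $A$.*

The mechanism is a feedback loop. An allele with frequency $p$ slightly favors the alleles with which it forms good heterozygotes, and they favor it in return. If $v$ is the variance of the fitnesses, the result is roughly
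$$(\log p)''=v\,p .$$
This equation blows up after a time of order $p(0)^{-1/2}$. The largest initial frequencies are of order $\log n/n$. The first blow-up therefore comes before the time $\sqrt n$ that the population as a whole needs to change.

To justify the equation we compare the true orbit with the orbit in which one allele has been removed. The comparison needs a bound on how much the dynamics amplifies errors. That bound follows in turn from the equation, applied to all alleles, and we prove the two by a joint induction.

Next we show that the race is not close. Raising the initial frequency of a contender by a factor $1+O(\log^{-2}n)$ makes it win outright. Initial frequencies have exponential tails, so this costs almost nothing in probability. The same argument shows that the winner is chosen without regard to its homozygote or to the few largest entries in its row.

The heavy tail then takes over. The best partner of the leader grows so fast that the two of them fill the population before the rest can respond. After that, one member of the pair can still be replaced by a better partner of the other. We confine these replacements to the chain by comparing growth rates, and this comparison holds for all time.

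## 3 Related Work

Random single-locus landscapes were studied numerically by Lewontin, Ginzburg and Tuljapurkar [11]. Kingman [9] proved that under uniform fitnesses, with high probability, no stable polymorphism has more than $2.49\sqrt n$ alleles. Pittel [16] improved the constant and widened the class of laws. The support of the global optimum has been studied by Chen and Pittel [3] and, for Gaussian matrices, by Chen [2]. Hart, Rinott and Weiss [6] counted two-point evolutionarily stable strategies in random games and found that the answer depends on the tail of the payoffs. These theorems concern the set of equilibria. The closest result on the orbit from a random start is the bound of [13]. We know of no earlier theorem that identifies its limit on an i.i.d. single-locus landscape.

In statistical physics, Diederich and Opper [5, 15] analyzed replicators with random interactions and an added self-regulation term. The picture of one coordinate driven by a random field and by its own echo comes from such mean-field theories and from the cavity method [14]. Leave-one-out trajectories have also been used rigorously, for example for gradient descent from a random start [4]. We borrow both ideas and carry them through a blow-up of the single-coordinate equation.

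## 4 Preliminaries

**Notations:** We write $L=\log n$ and take $n$ large. The letters $c,C$ denote positive constants that may change from line to line. "With high probability" (w.h.p.) means with probability $1-o(1)$. We write $f\prec g$ or $f=O_\prec(g)$ when $|f|\le n^{o(1)}g$, where the $o(1)$ is deterministic and uniform over alleles and times. For a matrix, $\|\cdot\|$ is the operator norm.

### 4.1 Evolutionary dynamics

For a symmetric $n\times n$ matrix $A$ with positive entries, the allele frequencies evolve by
$$x_i(t+1)=x_i(t)\,\frac{(Ax(t))_i}{\lambda(t)},\qquad \lambda(t)=x(t)^TAx(t).\tag{1}$$

**Theorem 4.1** ([8, 12]). *Along every orbit, $\lambda(t)$ is nondecreasing and $x(t)$ converges to a fixed point.*

If all $x_i(0)>0$, the limit satisfies $(Ax)_i\le\lambda$ for every $i$, since otherwise $x_i$ would grow without bound. Equality holds on the support of the limit.

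### 4.2 Random landscapes

The entries $A_{ij}$, $i\le j$, are i.i.d. from a fixed law. Independently, $x(0)$ is uniform on the simplex. We write $x_i(0)=w_i/\sum_lw_l$, with $w_i$ i.i.d. exponential of mean one.

**Definition 4.2.** A law on $(0,\infty)$ is *admissible* if it is continuous and all its moments are finite. It is of *log-normal type* if, in addition, there is $\gamma>1$ such that $\psi(u)=-\log\Pr[\log A_{11}>u]$ is differentiable for large $u$ and satisfies $cu^{\gamma-1}\le\psi'(u)\le Cu^{\gamma-1}$ there.

Every log-normal law is of log-normal type, with $\gamma=2$. Scaling $A$ does not change (1), so we assume that the mean is $1$. Let $v>0$ be the variance, $W_{ij}=A_{ij}-1$, and $g=Wx$. Then $(Ax)_i=1+g_i$.

### 4.3 Basics in probability

For an admissible law there is $b=n^{o(1)}$ with $\Pr[|W_{11}|>b]=n^{-\omega(1)}$. Before applying a concentration inequality we condition on $|W_{ij}|\le b$. This shifts means and probabilities by only $n^{-\omega(1)}$.

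Let $r$ be a row of $W$, and let $y$ be a fixed vector and $M$ a fixed matrix. Bernstein's inequality and Talagrand's inequality for convex Lipschitz functions [17] give
$$|y\cdot r|\le C\big(\sqrt L\,\|y\|_2+bL\|y\|_\infty\big),\qquad \|Mr\|_2\le C\big(\sqrt{\operatorname{rank}M}+bL\big)\|M\|,\tag{2}$$
each with probability at least $1-n^{-10}$.

**Lemma 4.3.** *Let the law be admissible and let $Y$ be any fixed power of $L$. Then w.h.p.:*

- **(S1)** $\max|W_{ij}|\le b$, $\ \|W\|\le C\sqrt n$, *and* $\sum_lW_{il}^6\le Cn$ *for all $i$.*
- **(S2)** *The principal submatrix $W_{HH}$ has norm at most $\sqrt n/Y$ for every set $H$ with $|H|\le n\exp(-L^{0.08})$.*

## 5 Emergence of a Leader

In this section the law is admissible. Fix $0<\kappa\le1/100$ and put
$$T_0=\lfloor C_0\sqrt{n/L}\rfloor,\qquad Y=L^{C_1}.$$
We choose $C_0$ in Lemma 5.5 and then $C_1$ in Lemma 5.6. The constants $c,C$ of this section do not depend on $C_1$.

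We also fix a level $q\in(0,\infty]$ with $n\Pr[A_{11}>q]\prec1$, and call entries above $q$ *heavy*. Section 6 uses a particular $q$; for Theorem 2.2 one may take $q=\infty$.

### 5.1 Removing one allele

Fix an allele $j$. Let $z(t)$ be the orbit of (1) on the other $n-1$ alleles, with $z_l(0)$ proportional to $w_l$. Let $\tilde\lambda$ be its mean fitness, $\tilde g=Wz$, and $Z=\operatorname{diag}(z)$. When it acts on vectors indexed by these alleles, $W$ stands for the submatrix without $j$. None of these objects depends on $w_j$ or on row $j$.

**Definition 5.1.** The orbit $z$ is *regular up to* $T\le T_0$ if the submatrix satisfies (S1) and (S2), $\sum_{l\ne j}w_l\in[n/2,2n]$, and there is a set $H$ with $|H|\le n\exp(-L^{0.08})$ such that:

- **(R1)** $\|z(t)\|_\infty\le2Y/n$, $\ \|z(t)\|_2^2\le3/n$ and $\|\tilde g(t)\|_\infty\le Y/\sqrt n$ for $t\le T$.
- **(R2)** $z_l(0)\le2L^{0.1}/n$ and $z_l(t)/z_l(0)\in[1/2,2]$ for $l\notin H$ and $t\le T$.
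- **(R3)** $\sum_{t\le T}\big(\|z(t)\|_\infty^{1/2}+\|\tilde g(t)\|_\infty\big)\le(\log L)^2$.

Let $T_j$ be the largest such $T$, or $-1$ if there is none.

Let $r=(W_{jl})_{l\ne j}$. For $s<t$ define
$$U(t,s)=(I+WZ(t-1))\cdots(I+WZ(s+1)),\qquad \xi(t)=r\cdot z(t),\qquad R(t,s)=r^TZ(t)U(t,s)r,$$
with $U(t,t-1)=I$. Here $\xi$ is the advantage that $j$ would have if it had no influence on the others. The kernel $R$ measures the echo of that influence.

**Lemma 5.2.** *There is an event $\mathcal R_j$ of probability at least $1-n^{-5}$ on which the following hold. Row $j$ of $W$ is bounded by $b$, row $j$ of $A$ has at most $n^{o(1)}$ heavy entries, and for all $t\le T_j$ and $s<t$:*

1. $|\xi(t)|\le C\sqrt{L/n}$.
2. $\|U(t,s)r\|_\infty\prec1$, $\ \|WZ(t)U(t,s)r\|_\infty\prec n^{-1/2}$, *and* $z(t)\cdot U(t,s)r\prec n^{-1/2}$.
3. $R(t,s)=v+o(1)$.

Now return to the true orbit. Put
$$p(t)=x_j(t),\qquad X(t)=\sum_{s<t}p(s),\qquad \chi(t)=X(t)+n^{-1/2},\qquad D(t)=\chi(t)+\sum_{u\le t}\chi(u)^2 .$$
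Let $\tau_j$ be the first time at which $D\ge n^{-\kappa}$, and let
$$F(t)=-\log\sum_{l\ne j}w_l+\sum_{u<t}\big(\xi(u)-\log\tilde\lambda(u)\big).$$
Up to $T_j$ we have $|\tilde\lambda-1|\le\|W\|\|z\|_2^2\le C/\sqrt n$. So on $\mathcal R_j$ the total variation of $F$ on $[0,T_j]$ is at most $\sum_{t\le T_j}|\xi(t)|+o(1)\le C$.

**Lemma 5.3.** *Suppose that $\mathcal R_j$ holds and $w_j\le L^2$. For $t\le\min(\tau_j,T_j)$ and $l\ne j$ we have $p\le2\chi$, $\ D\le4n^{-\kappa}$, and*
$$\log\frac{x_l}{z_l}\prec D,\qquad g_l-p\,r_l-\tilde g_l\prec\chi^2,\qquad \sum_{l\ne j}r_lx_l-\xi-\sum_{s<t}R(t,s)p(s)\prec\chi^2 .\tag{3}$$
*Moreover,*
$$\log p(t)=\log w_j+F(t)+\sum_{s<u<t}R(u,s)\,p(s)+O_\prec(D(t)).\tag{4}$$

### 5.2 The race

Solutions of (4) cannot stay large for long without blowing up.

**Lemma 5.4.** *Let $p(0),\dots,p(T)>0$ and $X(t)=\sum_{s<t}p(s)\le1$. Suppose that, for some $c_1,c_2>0$ and all $u\le t\le T$,*
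$$\log p(t)-\log p(u)\ge c_1\sum_{u\le s<t}X(s)-c_2 .$$
*Then $X(t)^2\le Cp(t)$ for $t\le T$. For $t<T$ also $X(t)\le C/(T-t)$ and $p(t)\le C/(T-t)^2$. The constant depends only on $c_1$ and $c_2$.*

Applied to every allele, this yields the regularity that Lemma 5.3 assumes.

**Lemma 5.5.** *If $C_0$ is large enough, then w.h.p. some frequency reaches $Y/n$ at a time that is at most $\min_jT_j$.*

Let $A^0$ be obtained from $A$ by replacing each heavy entry with an independent sample conditioned to be at most $q$. Let $\mathcal F_j$ be generated by the submatrix of $A$ without $j$, the weights $(w_l)_{l\ne j}$, and the off-diagonal entries of row $j$ of $A^0$. The following are mutually independent: $\mathcal F_j$, the weight $w_j$, the entry $A_{jj}$, and the list of positions and values of the heavy off-diagonal entries in row $j$.

**Lemma 5.6.** *Let $\eta=L^{-2}$ and let $C_1$ be large enough. There is an $\mathcal F_j$-measurable $w_j^*\in(0,\infty]$ such that, when $\mathcal R_j$ holds and $w_j\le L^2$:*

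1. *If $p(t)\ge Y/n$ for some $t\le\min(\tau_j,T_j)$, then $w_j\ge e^{-\eta}w_j^*$.*
2. *If $w_j\ge e^{2\eta}w_j^*$, then $\tau_j\le T_j$.*

Let $E_j$ be the event that $e^{2\eta}w^*_j\le w_j\le L^2$. It depends only on $\mathcal F_j$ and $w_j$.

**Theorem 5.7.** *For an admissible law and a uniform start, $\sum_j\Pr[E_j]\le1+o(1)$. W.h.p. the leader $\ell$ exists, $E_\ell\cap\mathcal R_\ell$ holds, and $\tau=\tau_\ell$ satisfies*
$$c\sqrt{n/L}\le\tau\le T_\ell\le C_0\sqrt{n/L},\qquad X(\tau)=\Theta(n^{-\kappa}),\qquad x_\ell(\tau)\ge cn^{-2\kappa},\qquad \max_{l\ne\ell,\ t\le\tau}x_l(t)\le\frac{3Y}n .$$
*The law of $A_{\ell\ell}$ converges in total variation to the law of $A_{11}$.*

## 6 Survival of Diversity

From now on the law is of log-normal type. Define $Q$ by $\Pr[A_{11}>Q]=1/n$, and put
$$\beta=L/\log Q,\qquad q=Q/L^{20}.$$
Then $\log Q=\Theta(L^{1/\gamma})$, and $\psi'=\Theta(\beta)$ on $[\delta\log Q,\,2\log Q]$ for each fixed $\delta\in(0,1)$. We use three consequences.

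- $Q=n^{o(1)}$, while every fixed positive power of $Q$ exceeds $\exp(C(\log L)^2)$.
- $n\Pr[A_{11}>q]=\exp(O(\beta\log L))=n^{o(1)}$, as Section 5 requires.
- $\Pr[A_{11}>Q^\delta]\le n^{-c(\delta)}$ for some $c(\delta)\in(0,1/10]$.

By Chernoff's bound, with probability $1-n^{-\omega(1)}$ every row has at most $n^{o(1)}$ heavy entries and at most $2n^{1-c(\delta)}$ entries above $Q^\delta$. We work on this event for the values of $\delta$ used below, and fix $\kappa=c(1/8)/10$.

### 6.1 The neighborhood of the leader

The heavy entries form a graph on the alleles. Consider an allele $\ell=\ell_0$ with chain $\ell_0,\dots,\ell_m$, and put $a_k=A_{\ell_{k-1}\ell_k}$. Let $P$ be the set of heavy neighbors of $\ell$, and let $P_1=\{i\in P:A_{\ell i}\ge Q/2\}$.

**Definition 6.1.** Let $K$ be a positive integer, $\delta=1/(36K^2)$, and $C_2$ a large constant depending on the law. The allele $\ell$ is *$K$-typical* if:

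- **(N1)** $m\le K$. In the row of each chain allele, the largest off-diagonal entry is within a factor $e^{K/\beta}$ of $Q$, and is at least $e^{1/(K\beta)}$ times the second largest.
- **(N2)** Among the alleles within heavy distance $K+1$ of $\ell$, the entries above $Q^\delta$ form a tree. Diagonal entries count as loops.
- **(N3)** All entries in the rows of $P_1$ are at most $C_2Q$, and $\sum_{i\in P}(A_{\ell i}/a_1)^{C_2\beta}\le L$.
- **(N4)** $w_i\ge1/K$ and $A_{ik}\ge1/K$ for all $i,k\in\{\ell_1,\dots,\ell_m\}$.

**Lemma 6.2.** *We have $\lim_{K\to\infty}\liminf_{n\to\infty}\Pr[\text{the leader is }K\text{-typical}]=1$. For each fixed $k\ge1$, the chain of the leader satisfies $\Pr[m\ge k]\to1/k!$.*

### 6.2 The first pair

The next three lemmas are deterministic. They assume (S1), the bounds on rows stated above, the high-probability conclusion of Theorem 5.7, and that the leader $\ell$ is $K$-typical. Constants may now depend on $K$.

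We reset the clock so that time $0$ is $\tau$. As before, $p=x_\ell$, and $X(t)$ is the sum of $p$ over the whole past. Thus $X(0)=\Theta(n^{-\kappa})$.

Call $P\cup\{\ell\}$ the *core* and its complement $B$ the *bulk*. Define
$$X_k(t)=\sum_{0\le s<t}x_k(s),\quad X_P=\sum_{k\in P}X_k,\quad M=X+X_P,\quad \Lambda(t)=\prod_{0\le s<t}\lambda(s),\quad G_i=\sum_{l\in B}W_{il}x_l .$$
The next lemma says that the bulk keeps pushing the leader and does little else.

**Lemma 6.3.** *Suppose that $t\le n^{2\kappa}$, $\ M(t)\le Q^{-1/5}$, $\ \Lambda(t)\le n^\kappa$, and $x_l(s)\le n^{\kappa-1}$ for all $l\in B$ and $0\le s\le t$. Then at time $t$,*
$$\Lambda G_\ell=(v+o(1))X+O(X_P+M^2),\qquad \Lambda G_i=O(X_P+M^2)+O_\prec(n^{-\kappa}X)\quad(i\ne\ell).$$

**Lemma 6.4.** *There is a time $t_3$ at which:*

1. $x_{\ell_0}$ *and* $x_{\ell_1}$ *are at least* $1/2-Q^{-c}$.
2. $x_i\le n^{-c}$ *for* $i\in P\setminus P_1$, *and* $x_l\prec1/n$ *for* $l\in B$.
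3. *Every chain allele has frequency at least $n^{-1-o(1)}$.*

### 6.3 The limit

**Lemma 6.5.** *The limit of $x(t)$ has support $\{\ell_{m-1},\ell_m\}$, and both frequencies are $1/2+o(1)$.*

By Theorem 5.7 and Lemma 6.2, the assumptions of this lemma hold with probability arbitrarily close to one when $K$ and then $n$ are large. The surviving heterozygote has fitness $(1+o(1))Q$ by (N1), and the two homozygotes have fitness $o(Q)$ by (N2). This gives our main result.

**Theorem 6.6.** *Let the fitnesses be i.i.d. from a fixed law of log-normal type, and let $x(0)$ be uniform on the simplex. With probability $1-o(1)$, the dynamics (1) converges to an equilibrium with exactly two alleles, namely the last two in the chain of the leader. Each has frequency $1/2+o(1)$, and the mean fitness is $(1/2+o(1))Q$. The length $m$ of the chain satisfies $\Pr[m\ge k]\to1/k!$.*

In particular, w.h.p. the survivors can be found with $O(n^{5/2})$ arithmetic operations: simulate (1) until the leader appears, then follow best partners. By Markov's inequality, w.h.p. over $A$ the basins of all monomorphic states together occupy an $o(1)$ fraction of the simplex.

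**Remark 6.7.** A given diagonal entry is the largest in its row with probability $1/n$. Two given ones both are with probability at most $1/(n-1)^2$. By inclusion–exclusion, an asymptotically stable monomorphic state exists with probability at least $1/2-o(1)$. W.h.p. every row has an entry of size at least $(1-o(1))Q$, so any such state has at least this mean fitness. That is twice the fitness reached in Theorem 6.6.

# Appendix

## A Missing Proofs of Section 4

### A.1 Proof of Lemma 4.3

A Wigner matrix with finite fourth moment has norm $(2\sqrt v+o(1))\sqrt n$ w.h.p. [1]. The rest of (S1) follows from the choice of $b$ and Bernstein's inequality.

For (S2), write $W=W'+W''$, where $W'$ is the centered truncation of $W$ at level $Y$. Latała's inequality [10], applied to the two triangles, gives $\mathbb E\|W''\|\le C\sqrt n\,(\mathbb E|W''_{11}|^4)^{1/4}$. This is $o(\sqrt n/Y)$ because all moments are finite.

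For a set $H$ of size $k$, a net and Hoeffding's inequality give $\Pr[\|W'_{HH}\|>u]\le2\cdot9^k\exp(-cu^2/Y^2)$. Take $k=\lfloor n\exp(-L^{0.08})\rfloor$ and $u=\sqrt n/(2Y)$, and sum over the at most $n^k$ sets. ∎

## B Missing Proofs of Section 5

### B.1 Proof of Lemma 5.2

The bounds on the entries of row $j$ follow from the choice of $b$ and Chernoff's bound. Condition on the submatrix and on $(w_l)_{l\ne j}$, and fix a set $H$ that witnesses regularity up to $T_j$. We apply (2) at most $O(n^2)$ times.

*Amplification.* Let $\|y\|_t^2=\sum_lz_l(t)y_l^2$. In this norm, $WZ(t)$ has operator norm $h(t)=\|Z^{1/2}WZ^{1/2}\|$. Split the last matrix into blocks according to $H$.

- The block outside $H$ has norm at most $CL^{0.1}/\sqrt n$, by (S1) and (R2).
- The mixed blocks have norm at most $CL^{0.05}\|z(t)\|_\infty^{1/2}$, for the same reason.
- The block on $H$ has norm at most $2/\sqrt n$, by (S2) and (R1).

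With (R3) this gives
$$h(t)\prec n^{-1/2},\qquad \sum_{t\le T_j}\big(h(t)+\|\tilde g(t)\|_\infty\big)\le L^{0.06}.\tag{5}$$
Also $\|y\|_{t+1}\le(1+2\|\tilde g(t)\|_\infty)\|y\|_t$. Hence, with $\Gamma=\exp(2L^{0.06})$,
$$\|U(t,s)y\|_t\le\Gamma\|y\|_{s+1}\le\Gamma\sqrt{2Y/n}\,\|y\|_2 .\tag{6}$$

*Parts 1 and 2.* Part 1 follows from (2) and (R1). By Cauchy–Schwarz, $|(WZ(t)y)_l|\le b\|y\|_t$ and $|z(t)\cdot y|\le\|y\|_t$. So by (6), both $(WZ(t)U(t,s)r)_l$ and $z(t)\cdot U(t,s)r$ are linear forms in $r$ whose coefficient vectors have length $O_\prec(n^{-1/2})$. Then (2) bounds them. The bound on $U(t,s)r$ follows from
$$U(t,s)r=r+\sum_{s<u<t}WZ(u)U(u,s)r .$$

*Part 3.* Let $y(u)=U(u,s)r$. Let $\Pi$ be the projection onto the coordinates in $H$, and $\Pi'=I-\Pi$. The matrix $Z(u)^{1/2}\Pi U(u,s)$ has rank at most $|H|$, so (2) and (6) give
$$\|\Pi y(u)\|_u\le C\big(\sqrt{|H|}+bL\big)\Gamma\sqrt{2Y/n}\le1/L .$$
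The case $s=u-1$ gives the same bound for $\Pi r$. Bernstein's inequality gives $\|r\|_t^2=v+o(1)$. By the block estimates,
$$\|\Pi'(y(u+1)-y(u))\|_u\le CL^{0.1}n^{-1/2}\|\Pi'y(u)\|_u+h(u)/L .$$
Outside $H$ all the norms $\|\cdot\|_u$ agree up to a factor $2$, by (R2). Since $T_0L^{0.1}/\sqrt n=o(1)$, Gronwall's inequality and (5) give $\|\Pi'(y(t)-r)\|_t=o(1)$. So $\|y(t)-r\|_t=o(1)$, and $R(t,s)=\|r\|_t^2+o(1)=v+o(1)$. ∎

### B.2 Proof of Lemma 5.3

Vectors in this proof are indexed by $l\ne j$. Put
$$d_l(t)=\sum_{u<t}\log\frac{1+g_l(u)}{1+\tilde g_l(u)},\qquad \hat d(t)=\sum_{s<t}p(s)U(t,s)r,\qquad \varepsilon(t)=\|d(t)-\hat d(t)\|_t .$$
Then $x_l=Nz_le^{d_l}$ for a scalar $N=N(t)$. Also $\hat d(t+1)=\hat d+WZ\hat d+pr$. By Lemma 5.2,
$$\|\hat d\|_\infty\prec\chi,\qquad \|WZ\hat d\|_\infty+|z\cdot\hat d|\prec n^{-1/2}\chi .$$
We prove by induction on $t$ that
$$\|d\|_\infty\le1/4,\qquad \varepsilon\le\chi,\qquad p\le2\chi,\qquad D\le4n^{-\kappa}.\tag{7}$$
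These hold at time $0$. Assume that they hold up to time $t$. Only (7) is carried through the induction, so the factors $n^{o(1)}$ below do not accumulate.

Let $\rho=e^d-1-\hat d$. We have $|e^{d_l}-1-d_l|\le d_l^2\le2\hat d_l^2+|d_l-\hat d_l|$, so
$$\|\rho\|_t\le2\varepsilon+O_\prec(\chi^2).$$
From $1-p=N(1+z\cdot\hat d+z\cdot\rho)$ we get $|N-1|\le C\varepsilon+O_\prec(p+\chi^2)$. Now
$$g-\tilde g=pr+WZ\hat d+\theta,\qquad\text{where}\quad \theta=(N-1)(\tilde g+WZ\hat d)+N\,WZ\rho .$$
The bounds above give
$$\|\theta\|_t\le C\big(h+\|\tilde g\|_\infty\big)\varepsilon+O_\prec\big(n^{-1/2}(p+\chi^2)\big),\qquad \|\theta\|_\infty\prec\varepsilon+\chi^2 .$$
In particular $\|g\|_\infty\prec\chi$ and $\|g-\tilde g\|_t\prec p+n^{-1/2}\chi$. The increment of $d_l$ is $(g_l-\tilde g_l)(1+O_\prec(\chi))$. Therefore
$$\varepsilon(t+1)\le\big(1+Ch+C\|\tilde g\|_\infty\big)\,\varepsilon(t)+O_\prec\big(\chi\,(p+n^{-1/2}\chi)\big).$$
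There are at most $\sqrt n$ steps, and $\chi$ is nondecreasing. So (5) and Gronwall's inequality give $\varepsilon\prec\chi^2$ up to time $t+1$.

It follows that $\|g-\tilde g-pr\|_\infty\prec\chi^2$ up to time $t$. Summing over time gives $\|d\|_\infty\prec D$ up to time $t+1$. Furthermore,
$$\sum_lr_lx_l=N\big(\xi+r^TZ\hat d+r^TZ\rho\big)=\xi+\sum_{s<t}R(t,s)p(s)+O_\prec(\chi^2).$$
This proves (3) at time $t$.

Since $g_j=pW_{jj}+\sum_lr_lx_l\prec\chi$, we have $p(t+1)\le2p(t)\le2\chi(t+1)$. Also $\chi(t+1)\le3\chi(t)$, so $D(t+1)\le4D(t)$. If $t<\min(\tau_j,T_j)$, these bounds give (7) at time $t+1$.

Finally, $\sum_l|x_l-z_l|\prec\chi$, so
$$\lambda-\tilde\lambda=pg_j+\sum_l(x_l-z_l)\tilde g_l+\sum_lx_l(g_l-\tilde g_l)\prec p+\chi^2 .$$
Hence
$$\log\frac{p(t+1)}{p(t)}=\xi(t)-\log\tilde\lambda(t)+\sum_{s<t}R(t,s)p(s)+O_\prec(p+\chi^2).$$
Summing over time gives (4). ∎

### B.3 Proof of Lemma 5.4

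Let $t\ge1$, and let $u<t$ be the last time with $X(u)\le X(t)/2$. For $u\le s<t$ the hypothesis gives
$$p(s)\le e^{c_2}p(t)\exp\big(-c_1(t-s-1)X(t)/2\big).$$
Summing over $s$ gives $X(t)/2\le Cp(t)/X(t)$, which is the first claim.

So $X(t+1)\ge X(t)+cX(t)^2$. As $X\le1$, the quantity $1/X$ drops by at least a constant in each step. This gives the second claim.

For the third, take $k=\lceil(T-t)/2\rceil$. Then $kp(t)\le e^{c_2}X(t+k)\le C/(T-t)$. ∎

### B.4 Proof of Lemma 5.5

W.h.p. (S1), (S2) and all the events $\mathcal R_j$ hold, and
$$\max_jw_j\le2L,\qquad \sum_jw_j=(1+o(1))n,\qquad \sum_jw_j^2=(2+o(1))n,\qquad \|g(0)\|_\infty\le C\sqrt{L/n}.$$
The last bound is (2), applied conditionally on $w$.

*The exceptional set.* Write $\xi_j$ for the function $\xi$ of allele $j$. Let $J$ be the set of $j$ with $\sum_{t\le T_j}|\xi_j(t)|>0.1$. Put $k=\lceil L^{0.1}\rceil$. By Bernstein's inequality and (R1), for $t\le T_j$ the $k$th moment norm of $\xi_j(t)$ over row $j$ is at most $C\sqrt{k/n}$. So that of the sum is at most $C\sqrt{k/L}=o(1)$.

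Hence $\Pr[j\in J]\le\exp(-L^{0.1})$, and this event is independent of $w_j$. By Markov's inequality, w.h.p.:

- the set $H=J\cup\{j:w_j>L^{0.1}\}$ has at most $n\exp(-L^{0.08})$ elements;
- some $j\notin J$ has $w_j\ge L/2$, since $(1+o(1))\sqrt n$ alleles have such a weight.

In particular all $T_j\ge0$.

*Induction.* Let $T_1\le\infty$ be the first time at which a frequency reaches $Y/n$. Suppose that $T<\min(T_0,T_1)$ and that $T_j\ge T$ for all $j$. We show that $T_j\ge T+1$ for all $j$.

For every allele $D(T)\prec n^{-1/2}$, so (3) and (4) hold up to time $T$. Lemma 5.4 then gives, for all $j$ and $t\le T$,
$$x_j(t)\le\min\Big(\frac Yn,\ \frac C{(T-t)^2}\Big),\qquad |g_j(t)|\le C\sqrt{L/n}+C\sqrt{x_j(t)} .$$
Thus $\|g(t)\|_\infty\le C\sqrt{Y/n}$. Since $T\le\sqrt n$, also
$$\sum_{t\le T}\big(\|x(t)\|_\infty^{1/2}+\|g(t)\|_\infty\big)\le C\log Y=o\big((\log L)^2\big).$$
For $j\notin H$, equation (4) gives
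$$|\log(nx_j(t)/w_j)|\le0.1+o(1)+2vT_0^2\max_{s<t}x_j(s).$$
As $T_0^2L^{0.1}/n=o(1)$, induction on $t$ bounds the right side by $0.1+o(1)$. In particular $\|x(t)\|_2^2\le2.5/n$.

By (3), each orbit with one allele removed satisfies $z_l=(1+o(1))x_l$ and $\tilde g_l=g_l+O_\prec(1/n)$ up to time $T$. So it obeys the same estimates. In one more step its coordinates change by factors $1+O(\sqrt{Y/n})$. Then $\tilde g$ changes by $O(\sqrt{Y/n})$, because $\sum_l|W_{il}|z_l\le C$ by (S1), (R1) and Cauchy–Schwarz. Hence (R1)–(R3) hold up to $T+1$.

*Conclusion.* We have shown that $T_j\ge\min(T_0,T_1)$ for all $j$. Suppose that $T_1>T_0$, and take $j\notin J$ with $w_j\ge L/2$. For this allele Lemma 5.4 applies with $c_1=v/2$ and $c_2=1$. It gives $L/(3n)\le x_j(0)\le C(v)/T_0^2$, where $C(v)$ depends only on $v$. This is false when $C_0$ is large. ∎

### B.5 Proof of Lemma 5.6

*A monotone model.* Define $F^0$ and $R^0$ like $F$ and $R$, using the row $r^0=(A^0_{jl}-1)_{l\ne j}$ in place of $r$. They are $\mathcal F_j$-measurable.

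On $\mathcal R_j$, the vector $r-r^0$ has $O_\prec(1)$ nonzero entries, each $O_\prec(1)$. So the replacement changes $\xi$ by $O_\prec(1/n)$ and, by (6), changes $R$ by $O_\prec(n^{-1/2})$. Thus (4) also holds with $F^0$ and $R^0$, and its error term is smaller than $\eta$.

Put $w_j^*=\infty$ unless $T_j\ge0$ and, up to $T_j$, we have $R^0\in[v/2,2v]$ and the increments of $F^0$ are at most $C\sqrt{L/n}$ in absolute value. The last two conditions hold on $\mathcal R_j$. In the remaining case define $p_w(t)$, for $w>0$ and $t\le T_j$, by
$$\log p_w(t)=\log w+F^0(t)+\sum_{s<u<t}R^0(u,s)\,p_w(s).$$
It is continuous and increasing in $w$, and tends to $0$ and $\infty$ with $w$. Let $w_j^*$ be the value for which $\max_{t\le T_j}p_w(t)=Y/n$.

Since $R^0>0$, induction on $t$ gives
$$p_{e^{-\eta}w_j}(t)\le p(t)\le p_{e^\eta w_j}(t)\qquad\text{for }t\le\min(\tau_j,T_j).\tag{8}$$
The upper bound proves Part 1.

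*Sensitivity.* Under the assumption of Part 2 we have $w_j^*\le L^2$. Write $\bar p=p_{w_j^*}$, so that $\bar p(0)\le2L^2/n$. Let $t^*\le T_j$ be a time at which $\bar p=Y/n$. The function $\Delta=\log(p_{e^\eta w_j^*}/\bar p)$ satisfies
$$\Delta(t)=\eta+\sum_{s<u<t}R^0(u,s)\,\bar p(s)\big(e^{\Delta(s)}-1\big),$$
so it is positive and nondecreasing.

Let $\Theta_0$ be a large constant, and let $s_k$ be the first time at which $\bar p\ge\pi_k:=\Theta_0^kL^3/n$. Consider any $k\ge0$ with $\pi_{k+1}\le Y/n$. In one step $\bar p$ at most doubles. By Lemma 5.4, the sum of $\bar p$ over times before $t$ is at most $C\sqrt{\pi_{k+1}}$ whenever $t<s_{k+1}$. Therefore
$$\log(\Theta_0/2)\le C+C(s_{k+1}-s_k)\sqrt{\pi_{k+1}} .$$
For large $\Theta_0$ this gives $s_{k+1}-s_k\ge c/\sqrt{\pi_k}$. We also have $\bar p\ge c\pi_k$ from time $s_k$ on, because $F^0$ has bounded variation. So
$$\Delta(s_{k+1})-\Delta(s_k)\ge c\,(s_{k+1}-s_k)^2\pi_k\,\Delta(s_k)\ge c\,\Delta(s_k).$$
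At least $c(C_1-3)\log L$ values of $k$ are available. For large $C_1$ we conclude that $\Delta(t^*)\ge L$, and hence $p_{e^\eta w_j^*}(t^*)>1$.

If $t^*\le\tau_j$, then (8) would give $p(t^*)>1$, which is impossible. So $\tau_j<t^*\le T_j$. ∎

### B.6 Proof of Theorem 5.7

On $E_j\cap\mathcal R_j$, Lemma 5.6 gives $\tau_j\le T_j$. By (4) and Lemma 5.4, $X^2\le Cp$ up to $\tau_j$. Hence $D(\tau_j)\le C\chi(\tau_j)$, so $X(\tau_j)=\Theta(n^{-\kappa})$ and $p(\tau_j)\ge cn^{-2\kappa}$. By (3) and (R1), all other frequencies stay below $3Y/n$ until then.

So $j$ is the leader on $E_j\cap\mathcal R_j$. These events are therefore disjoint, and $\sum_j\Pr[E_j]\le1+n^{-4}$.

By Lemmas 5.5 and 5.6, w.h.p. some $j$ satisfies $e^{-\eta}w_j^*\le w_j\le2L$, and so $w_j^*\le3L$. The weight $w_j$ is exponential and independent of $\mathcal F_j$. Whenever $w_j^*\le3L$,
$$\Pr\big[e^{-\eta}w_j^*\le w_j<e^{2\eta}w_j^*\,\big|\,\mathcal F_j\big]=O(\eta L)\,\Pr[E_j\mid\mathcal F_j].$$
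Summed over $j$, these near misses have probability $O(1/L)$. Hence w.h.p. some $E_j\cap\mathcal R_j$ occurs.

For the lower bound on $\tau$, equation (4) and $w_\ell\le2L$ give
$$p(t)\le\frac{CL}n\exp\Big(2vt^2\max_{s<t}p(s)\Big)\qquad(t\le\tau).$$
By induction, $p(t)=O(L/n)$ for $t\le\min(\tau,c\sqrt{n/L})$. So $\tau>c\sqrt{n/L}$.

Finally, $E_j$ is independent of $A_{jj}$. Uniformly over Borel sets $S$,
$$\Pr[A_{\ell\ell}\in S]\le\sum_j\Pr[E_j]\Pr[A_{11}\in S]+o(1)\le\Pr[A_{11}\in S]+o(1).\qquad∎$$

## C Missing Proofs of Section 6

### C.1 Proof of Lemma 6.2

*A fresh allele.* Add an allele $0$ with an independent row. We first show that it fails to be $K$-typical with probability at most $\epsilon_K+o(1)$, where $\epsilon_K>0$ tends to $0$.

If (N2) fails, there is a heavy tree through $0$ with at most $2K+2$ edges, together with one more entry above $Q^\delta$ among its vertices. The expected number of these is $n^{o(1)}n^{-c(\delta)}=o(1)$.

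For (N1), expose the rows along the chain one at a time. Each has $n-O(1)$ fresh entries. Under the map $a\mapsto n\Pr[A_{11}>a]$, the largest fresh entries of successive rows converge to the first points of independent unit Poisson processes. The chain continues as long as each fresh maximum exceeds the previous one, so $\Pr[m\ge k]\to1/k!$. Since $\psi'=\Theta(\beta)$, a constant ratio between Poisson points corresponds to a factor $e^{\Theta(1/\beta)}$ between fitnesses. Together with (N2), this gives (N1) up to probability $\epsilon_K$.

For (N3), we have $n\Pr[A_{11}>a]\le(Q/a)^{C\beta}$ for $q\le a\le Q$. So $\mathbb E|P_1|\le2^{C\beta}$. If $C_2$ is large, then $n\Pr[A_{11}>C_2Q]\le4^{-C\beta}$ and
$$\mathbb E\sum_{i\in P}\min(1,A_{0i}/Q)^{C_2\beta}\le\int_0^1u^{-1/2}\,du=2 .$$
Markov's inequality and (N1) now give (N3).

For (N4), condition on the heavy entries, which determine the chain. The remaining entries and the weights are then independent, with laws that converge to fixed laws on $(0,\infty)$. Since $m$ is tight, (N4) fails with probability tending to $0$ as $K\to\infty$.

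*Transfer to the leader.* Call an allele *nearly typical* if it satisfies Definition 6.1 when the non-heavy off-diagonal entries of its own row are ignored. This property is determined by the heavy ball of radius $K+2$, with the entries and weights in that ball.

Let $\pi$ be the probability, given $A$ and $w$, that allele $0$ is not nearly typical. Let $\pi^{(j)}$ be the same probability after allele $j$ is deleted. Heavy degrees are at most $n^{o(1)}$, so the ball around $0$ contains a given allele with conditional probability $O_\prec(1/n)$. Hence $\max_j|\pi^{(j)}-\pi|=o(1)$. By Markov's inequality, $\max_j\pi^{(j)}\le2\sqrt{\epsilon_K}$ except with probability $\sqrt{\epsilon_K}+o(1)$.

Now $\pi^{(j)}$ is $\mathcal F_j$-measurable. It equals the probability, given $\mathcal F_j$ and $w_j$, that $j$ itself is not nearly typical.

The ignored entries matter only if the ball around $j$ contains an allele $l$ with $A^0_{jl}>Q^\delta$. Outside an $\mathcal F_j$-measurable event of probability $n^{-\omega(1)}$, there are at most $2n^{1-c(\delta)}$ such alleles and the heavy degrees in the submatrix are at most $n^{o(1)}$. The ball then contains one of them with conditional probability $o(1)$.

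Since $E_j$ depends only on $\mathcal F_j$ and $w_j$, Theorem 5.7 gives
$$\Pr[\text{the leader is not }K\text{-typical}]\le\sqrt{\epsilon_K}+\big(2\sqrt{\epsilon_K}+o(1)\big)\sum_j\Pr[E_j]+o(1)\le3\sqrt{\epsilon_K}+o(1).$$

For the law of $m$, add two fresh alleles. W.h.p. the first $k$ steps of their chains expose disjoint sets of rows, so both have $m\ge k$ with limiting probability $(1/k!)^2$. By Chebyshev's inequality, the conditional probability of $m\ge k$ for allele $0$, given $A$, tends to $1/k!$ in probability. Apply the transfer above to this event and to its complement. ∎

### C.2 Proof of Lemma 6.3

Write $\langle i,k\rangle=\sum_{l\in B}x_l(0)W_{il}W_{kl}$. At time $0$ the set $P$ has mass $O_\prec(1/n)$. So (3) and Lemma 5.2, the latter used with $U=I$ for the brackets, give
$$G_\ell(0)=(v+o(1))X(0),\quad \langle\ell,\ell\rangle=v+o(1),\qquad G_i(0)\prec n^{-2\kappa},\quad \langle i,\ell\rangle\prec n^{-\kappa}\quad(i\ne\ell).\tag{9}$$
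Also $\sum_{l\in B}x_l(0)^2\le4/n$. By Hölder's inequality and (S1), for all $i,k,k'$,
$$|\langle i,k\rangle|\le C,\qquad \sum_{l\in B}x_l(0)\,|W_{il}W_{kl}W_{k'l}|\le C.\tag{10}$$

Call $l\in B$ *exceptional* if it has an entry above $Q^{1/8}$ with the core, or if $\sum_{s<t}|G_l(s)|>n^{-10\kappa}$. There are $O_\prec(n^{1-10\kappa})$ alleles of the first kind. By (S1) we have $\|G(s)\|_2\le Cn^{\kappa/2}$, so there are at most $Cn^{25\kappa}$ of the second kind.

Let $k$ range over the core. If $l$ is not exceptional, then $\sum_k|W_{lk}|X_k\le Q^{1/8}M=o(1)$, and so
$$\frac{\Lambda x_l(t)}{x_l(0)}=\prod_{s<t}(1+g_l(s))=1+\sum_kW_{lk}X_k+O\Big(\big(\textstyle\sum_k|W_{lk}|X_k\big)^2+n^{-10\kappa}\Big).$$
Multiply by $x_l(0)W_{il}$ and sum over $l$. The exceptional alleles contribute $O_\prec(n^{-8\kappa})=o(M^2)$ to either side. By (10),
$$\Lambda G_i(t)=G_i(0)+\sum_k\langle i,k\rangle X_k+O(M^2).$$
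Now use (9) for $G_i(0)$ and $k=\ell$, and (10) for $k\in P$. ∎

### C.3 Proof of Lemma 6.4

Write $x_*=x_{\ell_1}$, $\ y=\sum_{i\in P}x_i$, $\ \mu=p+y$ and $\sigma=\sum_{i\in P}A_{\ell i}x_i$. By (N1), $a_1=(1+o(1))Q$. By (N2), all entries within the core are at most $Q^{1/8}$, except those that join $\ell$ to $P$. Hence
$$\begin{aligned}(Ax)_\ell&=1+\sigma+G_\ell+O(Q^{1/8}\mu),\\ (Ax)_i&=1+A_{\ell i}\,p+G_i+O(Q^{1/8}\mu)&&(i\in P),\\ (Ax)_l&=1+\textstyle\sum_{k\notin B}A_{lk}x_k+G_l-\mu&&(l\in B),\\ \lambda&=1+2p\sigma+O(Q^{1/8}\mu+n^{-1/3}).\end{aligned}\tag{11}$$
The last line uses (S1), and holds when $\|G\|_\infty\le1$ and $x_l\le n^{\kappa-1}$ on $B$. By (N4), (R3) and (3), every chain allele has frequency at least $n^{-1}\exp(-C(\log L)^2)$ at time $0$.

**The slow phase.** Let $t_1$ be the first time at which $\mu\ge1/Q$. We claim that for $t\le t_1$,
$$\begin{gathered}t\le n^{2\kappa},\qquad X\le L^2/Q,\qquad \tfrac12\le\Lambda\le2,\qquad \max_{l\in B}x_l\le n^{\kappa-1},\\ X_P\le\frac L{Q\log L},\qquad\text{and}\qquad X_P\le n^{-1/4}\ \text{ if }\ X\le\frac L{4Q}.\end{gathered}\tag{12}$$
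This holds at time $0$. Assume it up to some $t<t_1$. Then $X_P=o(X)$, Lemma 6.3 applies, and (11) gives $\sum_{s\le t}|\log\lambda(s)|=o(1)$. So $G_\ell=(v+o(1))X$. As $\sigma\le2$, we get for $s\le t$
$$c(X+\sigma)-\epsilon_s\le\log\frac{p(s+1)}{p(s)}\le C(X+\sigma)+\epsilon_s,\qquad \epsilon_s\ge0,\quad\sum_s\epsilon_s=o(1).\tag{13}$$
With (4), this shows that Lemma 5.4 applies to the whole history of the leader up to time $t+1$. Therefore:

- $p\ge cX^2$ and $t+1\le Cn^\kappa$;
- at most $CQ/L$ of these steps have $X>L/(4Q)$.

Since $p\le1$, (13) also gives $\sum_sX(s)\le CL$. Together with (12), these facts give $\sum_s(X_P+M^2)=o(1)$ and $\sum_sn^{-\kappa}X\prec n^{-\kappa}$. So Lemma 6.3 gives $\sum_s|G_i(s)|=o(1)$ for $i\ne\ell$. By (11), for $u\le t+1$,
$$\frac{x_i(u)}{x_i(0)}=(1+o(1))\prod_{s<u}\big(1+A_{\ell i}\,p(s)\big)\ \ (i\in P),\qquad \frac{x_l(u)}{x_l(0)}=(1+o(1))\prod_{s<u}\Big(1+\sum_{k\notin B}A_{lk}x_k(s)\Big)\ \ (l\in B).\tag{14}$$
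We now check the remaining parts of (12) at time $t+1$.

- Since $x_*\le1$, we have $\prod_s(1+a_1p)\le n^{1+o(1)}$. As $a_1p\le2$, this gives $X\le CL/Q$.
- For $i\in P\setminus P_1$, the bound $pQ\le1$ gives $\log(1+A_{\ell i}p)\le0.6\log(1+a_1p)$. So $x_i\prec n^{-0.4}$.
- While $X\le L/(4Q)$, (14) gives $y\prec n^{-3/4}$. These steps contribute at most $n^{-1/2}$ to $X_P$.
- Once $X>L/(4Q)$ we have $p\ge Q^{-2}$. By (13), the sum of $\sigma$ over the later steps is at most $C\log Q$. Together with the previous two points, this gives $X_P\le C(\log Q)/Q=CL/(\beta Q)$.
- For $l\in B$, (N3) and the bound on $P\setminus P_1$ give $\sum_{k\notin B}A_{lk}X_k\le qX+C_2QX_P+o(1)\le C\log Q$. So $x_l\prec1/n$.

This proves (12). In particular $t_1$ is finite, and $\mu(t_1)\le C/Q$ by (11).

**The best partner is ahead.** Consider a time up to $t_1$ at which $X>L/(4Q)$. By (14), for $i\in P$,
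$$x_i/x_*\le\exp\big(C(\log L)^2-c\,(a_1-A_{\ell i})L/Q\big).$$
For $i\notin P_1$ this is at most $n^{-c}$. For $i\in P_1$ it is at most $e^{C(\log L)^2}(A_{\ell i}/a_1)^{cL}$. Now use the gap in (N1), the sum in (N3), and $L/\beta=\log Q$. We obtain
$$\sum_{i\in P\setminus\{\ell_1\}}x_i\le Q^{-c}x_*,\qquad \sum_{i\in P\setminus P_1}x_i\le n^{-c}x_* .\tag{15}$$

Suppose that $y\le Q^{-3}$ at all times up to $t_1$. Then $\sum_s\sigma(s)=o(1)$, because $y\prec n^{-3/4}$ at all but $O(Q)$ of these times. The upper bound in (13) then gives
$$p(t_1)\le C\Big(p(0)+\sum_{s<t_1}p(s)X(s)\Big)\le C\big(p(0)+X(t_1)^2\big)=o(1/Q),$$
which contradicts the definition of $t_1$.

So $y>Q^{-3}$ at some time up to $t_1$, and at that time $X>L/(4Q)$. Hence (15) holds at $t_1$. By (14) and $p\ge cX^2$, both $x_*(t_1)$ and $p(t_1)$ are at least $Q^{-4}$.

**The fast phase.** Let $S=a_1px_*$, and let $t_2$ be the first time after $t_1$ at which $S\ge Q^{-1/3}$. We claim that for $t_1\le t\le t_2$,
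$$t-t_1\le L,\qquad \mu\le Q^{-1/4},\qquad \tfrac12\le\Lambda\le2,\qquad \max_{l\in B}x_l\le n^{\kappa-1},$$
and that (15) holds up to a factor $2$. Assume this up to some $t<t_2$. Then $M\le Q^{-1/5}$, so Lemma 6.3 gives $\|G\|_\infty\le CQ^{-1/5}$. By (11), up to factors $1+O(Q^{-1/8})$,
$$\lambda=1,\qquad (Ax)_\ell=1+\sigma,\qquad (Ax)_i=1+A_{\ell i}\,p\quad(i\in P).$$
Over $L+1$ steps these factors multiply to $1+o(1)$. We check the claims at time $t+1$.

- We have $\Lambda=1+o(1)$. Since $A_{\ell i}\le a_1$, (15) persists.
- Up to a factor $1+o(1)$, neither $p$ nor $x_*$ decreases, and one of them is at least $1/(3a_1)$. So $S$ grows by a factor at least $5/4$ per step. As $S(t_1)\ge Q^{-8}$, we get $t+1-t_1\le C\log Q$.
- In each step $\mu$ increases by at most $4S+O(Q^{-1/8}\mu)$. So $\mu\le CLQ^{-1/3}$.
- For $l\in B$, (N3) and (15) give $(Ax)_l\le(1+O(Q^{-1/8}))(1+a_1p)(1+a_1x_*)^C$. Since time $t_1$, each of $p$ and $x_*$ has grown by a factor at most $Q^4$. So $x_l$ has grown by at most $Q^C$, and $x_l\prec1/n$.

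This proves the claim. By (11) and (14), no bulk frequency has fallen below half its value at time $0$.

**The last two steps.** By (1), both $p(t+1)$ and $x_*(t+1)$ are always at least $S(t)/\lambda(t)$. At $t_2$ we have $\lambda=(1+o(1))(1+2S)$. So both frequencies are at least $Q^{-1/3}/2$ at time $t_2+1$, and $S(t_2+1)\ge Q^{1/3}/5$.

The formula for the fitness of $i\in P$ still holds at $t_2$, so (15) holds up to a constant factor at $t_2+1$. Lemma 6.3 also applies at $t_2+1$: there $M\le Q^{-1/5}$, $\ 1/3\le\Lambda\le Q$, and bulk frequencies are $O_\prec(1/n)$. So (11) gives
$$\lambda(t_2+1)\le2(1+Q^{-c})\,S(t_2+1)+O(Q^{1/8}).$$
Part 1 follows with $t_3=t_2+2$.

In these two steps no frequency grows by more than a factor $O_\prec(1)$, which gives Part 2. In the same steps $\lambda\prec1$, and by (N4) each of $\ell_2,\dots,\ell_m$ has fitness at least $x_*/K\ge Q^{-5}$. This gives Part 3. ∎

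### C.4 Proof of Lemma 6.5

For $t\ge t_3$, Lemma 6.4 and Theorem 4.1 give
$$\lambda(t)\ge(1/2-Q^{-c})\,a_1 .\tag{16}$$
For any $i$ we have $\lambda\ge2x_i(Ax)_i-A_{ii}x_i^2$, so $x_i(t+1)\le1/2+A_{ii}/(2\lambda(t))$. By (N2), and by Lemma 6.4 at time $t_3$, every chain allele satisfies
$$x_i(t)\le1/2+Q^{-c}\qquad(t\ge t_3).\tag{17}$$

Call an allele outside the chain an *outsider*. By (N2), an outsider has at most one heavy edge to the chain. Call it a *rival* if this entry exceeds $(1-L^{-2})a_1$.

Let $k$ be a rival joined to the chain allele $i$, and let $i'$ be the best partner of $i$, which lies on the chain. By (N1),
$$A_{ki}\le e^{-1/(K\beta)}A_{ii'} .\tag{18}$$
So $A_{ii'}>a_1$, and neither $i$ nor $i'$ is $\ell_0$. In particular all rivals lie in $B$, and there are $O_\prec(1)$ of them.

We prove by induction on $t\ge t_3$ that every rival has frequency at most $n^{-\delta}$, and that no other outsider exceeds its frequency at $t_3$. Assume this up to time $t$.

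*Outsiders that are not rivals.* Let $k$ be one of them. Its non-heavy entries contribute at most $q$ to $(Ax)_k$. Its heavy edges to outsiders in $P_1$ contribute $O(Q^{1-c})$, by (N3). Every other outsider has frequency at most $n^{-c}$, so heavy edges to them contribute $o(1)$. By (16) and (17),
$$(Ax)_k\le(1-L^{-2})\,a_1\,(1/2+Q^{-c})+2q\le(1-L^{-2}/2)\,\lambda .$$
So $x_k$ decreases geometrically.

*Rivals.* Let $k,i,i'$ be as above, and put
$$\varphi=\max\big(A_{ii'}x_i,\ 1/(3K)\big).$$
The outsiders have total mass $o(1)$, so by (17) the alleles $\ell_1,\dots,\ell_m$ have mass at least $1/3$. Thus (N4) gives $\varphi\le(Ax)_{i'}$.

By (N2), the entries of $k$ with $P$ and with the chain are at most $Q^\delta$, apart from $A_{ki}$. Among the outsiders in $B$, the rivals have mass $O_\prec(n^{-\delta})$. The others have frequencies $O_\prec(1/n)$, and at most $2n^{1-c(\delta)}$ of them have an entry above $Q^\delta$ with $k$. With (18) this gives
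$$(Ax)_k\le e^{-1/(K\beta)}\varphi+2Q^\delta .\tag{19}$$
We claim that
$$\log\frac{(Ax)_k}\lambda\le(1-6\delta)\log\frac\varphi\lambda .\tag{20}$$

- If $\varphi\ge Q^{2\delta}$, then (19) gives $\log((Ax)_k/\varphi)\le-1/(2K\beta)$. By (N1), (16) and (17), $\log(\varphi/\lambda)\le3K/\beta$. Since $6\delta\cdot3K=1/(2K)$, we get (20).
- If $\varphi<Q^{2\delta}$, then (19) gives $\log((Ax)_k/\varphi)\le3\delta\log Q$, while $\log(\varphi/\lambda)\le-\frac12\log Q$. Again we get (20).

Sum (20) from $t_3$ to $t$ and use $\varphi\le(Ax)_{i'}$. By Lemma 6.4,
$$x_k(t+1)\le x_k(t_3)\Big(\frac{x_{i'}(t+1)}{x_{i'}(t_3)}\Big)^{1-6\delta}\le n^{-6\delta+o(1)} .$$
This closes the induction.

*The limit.* Let $x$ be the limit given by Theorem 4.1. Outsiders that are not rivals are absent from it. For a rival we have $\varphi\le(Ax)_{i'}\le\lambda$ at the limit. Then (16) and (19) give $(Ax)_k<\lambda$, so rivals are absent too.

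Let $s$ be the least index with $x_{\ell_s}>0$, and suppose that $s\le m-2$. By (N2),
$$\lambda=(Ax)_{\ell_s}\le a_{s+1}x_{\ell_{s+1}}+Q^\delta .$$
Then (N1) and (16) give
$$(Ax)_{\ell_{s+2}}\ge a_{s+2}\,x_{\ell_{s+1}}\ge e^{1/(K\beta)}(\lambda-Q^\delta)>\lambda,$$
which is impossible. So the support lies in $\{\ell_{m-1},\ell_m\}$. By (17), both frequencies are $1/2+o(1)$. ∎
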